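# Topological rigidity of regular superattracting germs of ℂ² with no Böttcher coordinate, for tangent maps with empty Fatou set

Claude

*Autonomous unpublished manuscript*

**Abstract** Near a superattracting point in one variable, the equipotential curves are topological invariants, but the Green function is not. We consider a holomorphic germ $f=F+\dots$ of $\mathbb C^2$, where $F$ is a nondegenerate homogeneous map of degree $d\ge2$ inducing a rational map whose Julia set is the whole sphere. We prove a dichotomy. Either $f$ is holomorphically conjugate to $F$, or every homeomorphism conjugating $f$ to a holomorphic germ is holomorphic or antiholomorphic, and so preserves the Green function itself. The second case occurs exactly when the postcritical set has a singular branch, and it is generic for every such $F$.

**Keywords** superattracting point, Green function, neutral section, topological conjugacy, Böttcher coordinate

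**UDC** 517

## Introduction.

Most invariants of holomorphic dynamics are defined analytically, and it is seldom clear which of them survive a continuous change of coordinates. For the basic notions we refer to [2]. Vlasenko [1] observed that the equipotential curves near a superattracting point do survive, because they are closures of neutral sections (small orbits). The same foliation appears in [3]. The Green function that labels these curves does not survive: the map $z\mapsto z|z|$ commutes with $z^d$ and doubles it. This is the stretching of [4], and Böttcher's theorem makes it available for every superattracting germ in one variable.

Can the Green function itself be a topological invariant when Böttcher's theorem fails, as it does in two variables? Hubbard and Papadopol [5] studied the Green function in that setting and noted that a germ need not be even topologically conjugate to its homogeneous part. Buff, Epstein and Koch [6] proved that a holomorphic conjugacy to a nondegenerate homogeneous part exists exactly when some holomorphic vector field with radial linear part is tangent to the postcritical set. Conjugacies along stable curves were constructed for polynomial maps in [7], and questions on the topological classification are listed in [8]. For non-solvable groups of germs in one variable, topological conjugacies are holomorphic or antiholomorphic [9]. We know of no earlier superattracting germ with this property.

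We answer the question for germs of $\mathbb C^2$ whose homogeneous part is nondegenerate and induces a rational map with empty Fatou set. For these germs the Böttcher coordinate is the only obstruction. Without it, every topological conjugacy to a holomorphic germ is holomorphic or antiholomorphic (Theorem 6). For example, the topological type of
$$(x,y)\mapsto\bigl(x^2-2y^2,\ x^2+y^3\varphi(y)\bigr)$$
determines the whole power series $\varphi$ up to complex conjugation. In the same class we also sharpen the criterion of [6]: a Böttcher coordinate exists as soon as each postcritical branch is smooth (Theorem 5).

## Preliminaries.

Everything takes place in a sufficiently small neighbourhood of $0\in\mathbb C^2$. The letters $K,c$ denote positive constants that may change from line to line. The direction of $x\ne0$ is $[x]\in\mathbb P^1$. A *chart* is a presentation $x=(tz,t)$ in some linear coordinates, so that $(z,t)$ are coordinates on the blow-up of the origin.

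**Definition 1** A holomorphic germ $f$ is *regular* if $f(x)=F(x)+O(|x|^{d+1})$, where $F$ is homogeneous of degree $d\ge2$ and $F^{-1}(0)=\{0\}$. Its *tangent map* is the rational map $g[x]=[F(x)]$. Its *Green function* is $G=\lim d^{-n}\log|f^n|$.

The function $G$ is continuous off $0$. If $G_F$ is the Green function of $F$, then
$$G\circ f=dG,\quad G=G_F+o(1),\quad G_F(tx)=G_F(x)+\log|t|,\quad \operatorname{dist}([f(x)],g[x])=O(|x|). \tag{1}$$
For $u\ll0$, the germ $f$ maps $\Omega_u=\{G<u\}$ properly onto $\Omega_{du}$. The *neutral section* of $x$ is $\bigcup_n f^{-n}(f^n(x))$.

**Definition 2** A *Böttcher coordinate* is a holomorphic conjugacy between $f$ and $F$ tangent to the identity. The germ $f$ is *topologically rigid* if every germ of homeomorphism conjugating $f$ to a holomorphic germ is holomorphic or antiholomorphic.

**Definition 3** A *branch* is an irreducible germ of curve at $0$. A branch $C$ with tangent $a$, other than a line, can be written in a chart as $t=s^m$, $z-a=bs^k+\dots$ with $b\neq0$. Its *contact exponent* is $\kappa(C)=k/m$. For a line put $\kappa=\infty$. The branches of $f^n(Z)$, $n\ge1$, where $Z=\{\det Df=0\}$, are called *postcritical*.

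If $\kappa(C)<1$, then $C$ is singular and $1+\kappa(C)$ is its first Puiseux exponent. Comparing terms of lowest degree shows that $f(C)$ has tangent $g(a)$, that the tangents of $f^{-n}(C)$ are the points of $g^{-n}(a)$, and that the tangents of $Z$ are the critical points of $g$.

We use four known results.

**Theorem 1** (Burau, Zariski; see [10]) *A germ of homeomorphism of $(\mathbb C^2,0)$ carrying one curve onto another preserves the multiplicities and Puiseux exponents of the branches and their intersection numbers. In particular, it preserves tangency of branches.*

**Theorem 2** (Przytycki, Rivera-Letelier, Smirnov [11, 12]) *Let $g$ be a rational map of degree at least $2$.*

*(a) Suppose that every point of period $k$ in $J(g)$ has multiplier of modulus at least $\Lambda^k$, and let $1<\Lambda_1<\Lambda$. Then, for small discs $D$ centred in $J(g)$, the components of $g^{-n}(D)$ have diameter $O(\Lambda_1^{-n})$.*

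*(b) For $T>0$, the supremum of $\operatorname{entropy}(\nu)-T\int\log|g'|\,d\nu$ over invariant probability measures on $J(g)$ equals the supremum over those supported on compact invariant expanding sets.*

**Theorem 3** (McMullen [13, Lemma 3.16]) *Suppose that a rational map has an invariant line field which is constant in a holomorphic coordinate on an open subset of the sphere contained in the Julia set. Then it is a Lattès map with orbifold of type $(2,2,2,2)$.*

**Theorem 4** (see [14, Theorem 2.1, Lemma 2.2, Proposition 2.3]) *Let $f$ be regular, and let $p$ be a repelling fixed point of $g$ with multiplier $\lambda$. There is a smooth invariant branch $W$ with tangent $p$. In suitable coordinates $(y,\tau)$ on the blow-up, centred at $p$, we have $W=\{y=0\}$, the exceptional line is $\{\tau=0\}$, and $f^n(\lambda^{-n}y,\tau)\to(y,0)$ uniformly near $p$.*

By Böttcher's theorem, $W$ has a parametrization $\gamma$ with $f(\gamma(s))=\gamma(s^d)$ and $G(\gamma(s))=\log|s|$.

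We may replace $f$ by an iterate, because a Böttcher coordinate for $f^N$ is also one for $f$. Indeed, suppose that $f=F+P_m+\dots$ commutes with $F^N$, where $P_m$ has degree $m>d$. Since $d(d^N-1)+m<md^N$, comparing terms of degree $d(d^N-1)+m$ gives $DF^N(F(x))P_m(x)=0$. Hence $P_m=0$.

Call a regular germ *prepared* if the local degrees of all iterates of $g$ are at most $M$, where $2\le M<d$. If $g$ has no periodic critical point, every orbit passes each critical point at most once, so all high iterates of $f$ are prepared. This applies when $J(g)=\mathbb P^1$.

## Curves and conjugacies near the superattracting point.

In this section all germs are prepared.

**Lemma 1** *For small $x\neq0$, small $\delta>0$ and all $n$,*
$$f^n\bigl(B(x,\delta|x|)\bigr)\supset B\bigl(f^n(x),(c\delta)^{M^n}|f^n(x)|\bigr).$$

*Proof.* The maps $f_r(v)=r^{-d}f(rv)$ depend holomorphically on $r$, and $f_0=F$. Near any unit vector, $F$ has the form $(\xi,\tau)\mapsto(\xi^k,\tau)$ in suitable coordinates, with $k\le M$. Taking the second component of $f_r$ as the coordinate $\tau$, we get $f_r=(\phi_r(\xi,\tau),\tau)$.

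By Weierstrass preparation, $\phi_r(\xi,\tau)-w$ is a unit times a monic polynomial of degree $k$ in $\xi$. Where it is $O(\delta)$, it therefore has a root within $O(\delta^{1/M})$. By compactness, every point of $B(f(x),\delta|f(x)|)$ has a preimage in $B(x,K\delta^{1/M}|x|)$. Apply this $n$ times and use $\sum_{j\ge0}M^{-j}\le2$. ∎

Fix a branch $C$. A *strand of level $u$* is an irreducible component of some $f^{-n}(C)\cap\Omega_u$ that passes through $0$. A strand with $0$ removed is connected.

**Lemma 2** *Let $\theta=\min(\kappa(C),1/M)$. The following hold with constants independent of $n$ and of $u\ll0$.*

*(a) Every connected set $A\subset f^{-n}(C)\cap\Omega_u\setminus\{0\}$ satisfies $\operatorname{diam}[A]\le Ke^{\theta u}$.*

*(b) Every point of $f^{-n}(C)\cap\Omega_u$ lies on a strand of level $u+K$.*

*Proof.* (a) The preimage under $g$ of a disc of radius $\delta$ is covered by $d$ discs of radius $O(\delta^{1/M})$. Let $D_n(u)$ be the supremum of the diameters in question. Connectedness and (1) give
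$$D_n(u)\le K_1\bigl(D_{n-1}(du)+e^u\bigr)^{1/M}.$$
Since $D_0(u)=O(e^{\theta u})$ and $d>M\ge2$, induction gives the bound for large $K$.

(b) For $n=0$ this follows from $G=m\log|s|+O(1)$ on $C$. In general, the proper map $f^n$ sends each irreducible component of $f^{-n}(C)\cap\Omega_{u+K}$ onto a component of $C\cap\Omega_{d^n(u+K)}$. For a component through the given point, the image contains $0$ by the case $n=0$. Finally, $f^{-n}(0)=\{0\}$. ∎

The comparison of $M^n$ with $d^n$ in the next proof follows an idea of Lilov [15].

**Lemma 3** *If $J(g)=\mathbb P^1$, then $\bigcup_nf^{-n}(C)$ is dense near $0$.*

*Proof.* Fix a small $x\ne0$ and put $x_n=f^n(x)$. Choose $u=\log|x_n|+O(1)$ with $\Omega_u\supset B(0,3|x_n|)$. The backward orbit of the tangent of $C$ is dense, so some strand $A$ of level $u$ has a tangent within $|x_n|^\theta$ of $[x_n]$.

Take a unitary chart in which $[x_n]$ is $z=0$. By Lemma 2, $z=O(|x_n|^\theta)$ on $A$. Hence $t$ maps $A\cap\{|t|<2|x_n|\}$ properly onto the disc of that radius, and $A$ passes within $O(|x_n|^{1+\theta})$ of $x_n$. For fixed $\delta$ and large $n$ we have $|x_n|^\theta\le e^{-cd^n}\ll(c\delta)^{M^n}$. By Lemma 1, $f^{-n}(A)$ meets $B(x,\delta|x|)$. ∎

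**Lemma 4** *Let $f$ and $\tilde f$ have the same homogeneous part. If a germ of homeomorphism satisfies $H\circ f=\tilde f\circ H$ and $H(x)=x+O(|x|^{1+\eta})$ with $\eta>0$, then $H$ is holomorphic.*

*Proof.* Fix a small ball $B$ whose closure omits $0$. For $x\in \overline B$ put $x_k=f^k(x)$ and $y_k=H(x_k)=\tilde f^k(y_0)$. Then $|x_k-y_k|\le Ke^{-cd^k}|y_k|$. Define
$$j(y)=\frac{|\det D\tilde f(y)|}{|y|^{2d-2}},\qquad \varepsilon_n=e^{-d^n/n^2},\qquad U_n=\{x\in B: j(y_k)>\varepsilon_n\text{ for all }k<n\}.$$

*Approximation on $U_n$.* Suppose $j(y)>\varepsilon$. The inverse function theorem, applied to $\tilde f_r$ with $r=|y|$, gives an inverse of $\tilde f$ on $B(\tilde f(y),c\varepsilon^2|\tilde f(y)|)$ that sends the centre to $y$. It multiplies relative distance to the centre by at most $(c\varepsilon^2)^{-1}$.

For $x\in U_n$ we thus get an inverse $\Phi_x$ of $\tilde f^n$ on $B(y_n,R_n|y_n|)$, with $\Phi_x(y_n)=y_0$ and $R_n=(c\varepsilon_n^2)^n=e^{-o(d^n)}$. For large $n$ this ball contains $x_n$, and $H_n(x)=\Phi_x(x_n)$ satisfies
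$$\sup_{U_n}|H_n-H|\le KR_n^{-1}e^{-cd^n}\to0.$$
The inverses belonging to nearby points $x$ agree on the intersection of their balls. So $H_n$ is holomorphic on $U_n$.

*The complement of $U_n$.* Put $Z_k=f^{-k}(Z)$ and, with $\sup\emptyset=0$,
$$\rho_{k,n}=d^{-2n}+\sup\{\operatorname{dist}(x,Z_k):x\in\overline B,\ j(y_k)\le\varepsilon_n\}.$$
The critical set is the set where the map is not locally injective, so $H$ matches the two critical sets. By compactness, $\rho_{k,n}\to0$ for each fixed $k$.

If $j(y_k)\le\varepsilon_n$ with $1\le k<n$, then $|\det Df(x_k)|\le Ke^{-cd^k/k^2}|x_k|^{2d-2}$. Weierstrass preparation gives $|\det Df|\ge c\operatorname{dist}(\cdot,Z)^{2d-2}$. Lemma 1 now yields, for large $k$,
$$\operatorname{dist}(x,Z_k)\le K\exp\bigl(-c(d/M)^k/k^2\bigr).$$
By dominated convergence, $\sum_{k<n}d^k\rho_{k,n}\to0$.

The plurisubharmonic functions $d^{-k}\log|(\det Df)\circ f^k|$ are bounded above. Their suprema on a fixed ball about $0$ are bounded below, by Cauchy's inequality for the initial form $(\det DF)\circ F^k$. They are therefore bounded in $L^1_{\rm loc}$, and the Poincaré–Lelong formula shows that $Z_k$ has area $O(d^k)$ near $\overline B$. By Lelong's lower bound for area, the $\rho$-neighbourhood of $Z_k$ in $B$ has volume $O(d^k\rho^2)$.

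*Conclusion.* Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. The function $\chi_n=\prod_{k<n}\chi(\operatorname{dist}(\cdot,Z_k)/\rho_{k,n})$ on $B$ has support in $U_n$. By the estimates above, $1-\chi_n$ and $\nabla\chi_n$ tend to $0$ in $L^1(B)$. Hence $\chi_nH_n\to H$ and $\bar\partial(\chi_nH_n)\to0$ in $L^1(B)$. So $H$ is holomorphic off $0$, and therefore at $0$ too. ∎

## Existence of the Böttcher coordinate.

From now on $f$ is regular and $J(g)=\mathbb P^1$. Call a point with $g^k(p)=p$ *slow* if $1<|(g^k)'(p)|<d^k$.

**Lemma 5** *There is a slow periodic point that lies on no critical orbit.*

*Proof.* For a fixed finite cover of the sphere by small discs, the $O(d^n)$ components of their $n$-th preimages cover the sphere. Their diameters therefore cannot be $O(\Lambda_1^{-n})$ with $\Lambda_1>\sqrt d$. By Theorem 2(a), some cycle has Lyapunov exponent less than $\log d$.

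If this cycle is not repelling, it is indifferent. Theorem 2(b) with $T=2$ then gives an ergodic measure of exponent less than $\log d$ on an expanding set. Closing a typical orbit of this measure gives a slow point. So a slow point exists in both cases.

Pass to an iterate that fixes it, with multiplier $\lambda$, and work in a linearizing coordinate. Choose a small $q\ne0$ with $g^m(q)=0$, and let $k$ be the local degree of $g^m$ at $q$. For large $n$, the equation $\lambda^ng^m(q+\xi)=q+\xi$ has a solution with $|\xi|\asymp|\lambda|^{-n/k}$. It gives a fixed point of $g^{n+m}$ with multiplier of modulus $\asymp|\lambda|^{n/k}$. Thus there are infinitely many slow points, while only finitely many cycles lie on critical orbits. ∎

Passing to an iterate, we assume that $f$ is prepared and that this point $p$ is fixed. Its multiplier satisfies $1<|\lambda|<d$. Let $W$ and $\gamma$ be as in Theorem 4 and the sentence following it.

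**Definition 4** A *crossing* is a point of $Z\setminus\{0\}$ that is mapped into $W$ by some iterate.

No branch of $Z$ is mapped into $W$, since $p$ lies on no critical orbit.

**Lemma 6** *If some $\Omega_u$ contains no crossing, then $f$ has a Böttcher coordinate.*

*Proof.* The vector $v_0=\gamma'(0)$ is fixed by $F$. The set $V=\bigcup_nF^{-n}(v_0)$ has dense directions and is invariant under all $d^m$-th roots of unity. So it is dense in $\Sigma=\{G_F=0\}$.

Let $F^n(v)=v_0$. Then $DF^n(v)$ is invertible. The implicit function theorem, applied to $s^{-d^n}f^n(sw)=F^n(w)+O(s)$, gives a unique germ $\gamma_v$ with
$$f^n(\gamma_v(s))=\gamma(s^{d^n}),\qquad\gamma_v'(0)=v.$$
Since there are no crossings, $f^n$ is a covering from $f^{-n}(W)\cap\Omega_u\setminus\{0\}$ onto its image. Hence $\gamma_v$ extends to $|s|<e^u$. We have $G(\gamma_v(s))=\log|s|$ and $f(\gamma_v(s))=\gamma_{F(v)}(s^d)$. Also $\gamma_{\omega v}(s)=\gamma_v(\omega s)$ when $\omega^{d^m}=1$.

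If $\gamma_v(s)=\gamma_w(s')\ne0$, then $s'=\omega s$ for such an $\omega$, and uniqueness of lifts gives $v=\omega w$. Thus, in the blow-up, any two of these discs are equal or disjoint.

The family $\{\gamma_v\}$ is bounded, so its closure $\mathcal G$ is compact. It is invariant under rotations of $s$, and its members have the form $sv+O(s^2)$ uniformly, with $v\in\Sigma$. Members with close directions are therefore graphs $z=z(t)$ over a common disc of fixed size. By Hurwitz's theorem, any two such graphs are again equal or disjoint. If they are equal, the parametrizations differ by a rotation, because $G=\log|s|$ on both.

It follows that taking the derivative at $0$ is a homeomorphism $\mathcal G\to\Sigma$. Denote its inverse by $v\mapsto\gamma_v$. Then $\Psi(sv)=\gamma_v(s)$ is well defined, continuous and injective near $0$, so it is a germ of homeomorphism. It satisfies $\Psi\circ F=f\circ\Psi$ and $\Psi(x)=x+O(|x|^2)$. By Lemma 4 it is holomorphic. ∎

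**Lemma 7** *If crossings accumulate at $0$, there are postcritical branches with arbitrarily small contact exponent.*

*Proof.* Let crossings accumulate on the branch $C$ of $Z$, with tangent $a$ and multiplicity $m$. Parametrize a small piece of $C$ by $\sigma(s)$, $|s|\le1$. Suppose that $\kappa(f^n(C))\ge\kappa>0$ for all $n\geq1$.

Let $\ell_n$ be a unit linear form vanishing on the direction $g^n(a)$. The function $\ell_n\circ f^n\circ\sigma$ is bounded by $1$ and vanishes to order at least $(1+\kappa)md^n$. Also $|f^n(\sigma(s))|\ge(c|s|^m)^{d^n}$. The Schwarz lemma gives
$$\operatorname{dist}\bigl([f^n(\sigma(s))],g^n(a)\bigr)\le K\bigl(|s|^{\kappa m}/c\bigr)^{d^n}.$$
Taking a crossing with $s$ small, we get $g^n(a)\to p$. Since $p$ is repelling, the critical point $a$ lands on $p$, a contradiction. ∎

The postcritical branches of $F$ are lines. Lemmas 6 and 7 therefore give the following criterion.

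**Theorem 5** *A regular germ of $\mathbb C^2$ with $J(g)=\mathbb P^1$ has a Böttcher coordinate if and only if each of its postcritical branches is smooth.*

## Topological invariants in the basin of attraction.

Let $H$ be a germ of homeomorphism with $H\circ f=\tilde f\circ H$, where $\tilde f$ is any holomorphic germ. Objects attached to $\tilde f$ carry a tilde. As noted above, $H(Z)=\tilde Z$.

**Lemma 8** *The germ $\tilde f$ is regular of degree $d$, and $\tilde g$ has no periodic critical point.*

*Proof.* Like $f$, the germ $\tilde f$ is finite of topological degree $d^2$. Choose branches $C_1,C_2$ of $Z$ with different tangents. Their images $\tilde C_1,\tilde C_2$ also have different tangents.

The coefficients of the divisor $f^*C_i$ are local degrees of $f$, so $H$ carries this divisor to $\tilde f^*\tilde C_i$. By Theorem 1, $\operatorname{mult}\tilde f^*\tilde C_i=d\operatorname{mult}\tilde C_i$. The image of the lowest homogeneous part of $\tilde f$ cannot lie in both tangent lines, so this part has degree $d$. It vanishes only at $0$, since otherwise the topological degree would exceed $d^2$.

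A periodic critical point of the tangent map corresponds to a critical branch having the same tangent as one of its forward images. By Theorem 1, $H$ preserves this property. ∎

After a further iteration, both germs are prepared.

**Lemma 9** *We have $\log|H(x)|\asymp\log|x|$. There are $\eta>0$ and a homeomorphism $h$ of $\mathbb P^1$, with $h\circ g=\tilde g\circ h$, such that for every small $x\ne0$ some $\zeta=\zeta(x)$ satisfies*
$$\operatorname{dist}([x],\zeta)+\operatorname{dist}([H(x)],h(\zeta))=O\bigl(\min(|x|,|H(x)|)^\eta\bigr). \tag{2}$$

*Proof.* The ratio $(\tilde G\circ H)/G$ is continuous, positive and $f$-invariant. Every small nonzero point is a forward image of a point in a fixed compact shell $\{du\le G\le u\}$. This proves the first assertion.

Fix a branch $C$ of $Z$. Let $Q$ and $\tilde Q$ be the backward orbits of the tangents of $C$ and $\tilde C=H(C)$. The map $H$ matches the branches of $f^{-n}(C)$ with those of $\tilde f^{-n}(\tilde C)$. By Theorem 1 it induces a bijection $h:Q\to\tilde Q$, with $h\circ g=\tilde g\circ h$ on $g^{-1}(Q)$. If $A$ is a strand of level $u$ and $q$ is one of its tangents, Lemma 2(a) for both germs gives
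$$\operatorname{dist}([x],q)+\operatorname{dist}([H(x)],h(q))\le Ke^{cu},\qquad x\in A\setminus\{0\}. \tag{3}$$

By Lemmas 3 and 2(b), a dense set of points $x$ lie on strands of level $G(x)+O(1)$. Their images under $H$ are also dense, so (3) shows that $\tilde Q$ is dense. It remains to prove that $h$ and $h^{-1}$ are uniformly continuous. Then $h$ extends to the sphere, and (2) follows from (3) by passing to the limit.

Suppose that $q_n,q_n'\in Q$ have a common limit while $\operatorname{dist}(h(q_n),h(q_n'))\ge\varepsilon$. Take a chart centred at that limit. Take strands $A_n,A_n'$ of a fixed level $u\ll0$ with tangents $q_n,q_n'$. By (3), for large $n$ they lie in $|z|<1/2$, and the directions of points of $H(A_n)$ and $H(A_n')$ stay $\varepsilon/2$ apart. Hence $A_n$ and $A_n'$ meet only at $0$ and have no common tangent.

In the blow-up they are therefore disjoint branched covers of a fixed disc $|t|\le r$. Apply the maximum principle to $1/(z-z')$ on their fibre product. It gives points $x_n\in A_n$ and $x_n'\in A_n'$ in one fibre over $|t|=r$ with $|z(x_n)-z(x_n')|\le|q_n-q_n'|\to0$. This contradicts the uniform continuity of $[H]$ on compact sets omitting $0$. The argument for $h^{-1}$ is the same. ∎

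In particular, $J(\tilde g)=\mathbb P^1$ and $h(p)$ is repelling. Composing $H$ with complex conjugation if necessary, and changing $\tilde f$ accordingly, we assume that $h$ preserves orientation. Topological line bundles on the sphere are classified by degree. So $h$ has a continuous lift $\hat h$ to $\mathbb C^2\setminus\{0\}$ with $\hat h(tx)=t\hat h(x)$ and $|\hat h(x)|=|x|$.

The punctured ball is simply connected, so we can define a continuous function $\beta$ by $e^{\beta(x)}=\langle H(x),\hat h(x)\rangle/|x|^2$. By (2),
$$H(x)=e^{\beta(x)}\bigl(\hat h(x)+o(|x|)\bigr). \tag{4}$$
The next lemma applies the argument of [1] on the curve $W$.

**Lemma 10** *There is a continuous complex function $\Xi$ with $\Xi(du)=d\,\Xi(u)$ such that*
$$\lim d^{-n}\beta\circ f^n=\Xi(G),\qquad\beta=\Xi(G)+O(1),\qquad\tilde G\circ H=G+\operatorname{Re}\Xi(G).$$
*Moreover, $G(x)=G(y)$ if and only if $\tilde G(H(x))=\tilde G(H(y))$.*

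*Proof.* We have $\tilde F(\hat h(x))=e^{b[x]}\hat h(F(x))$ for a continuous function $b$ on $\mathbb P^1$. Substituting (4) in the conjugacy equation gives $\beta\circ f-d\beta=b+o(1)$ modulo $2\pi i$. By connectedness, $\beta\circ f-d\beta$ is bounded. Hence $\beta_\infty=\lim d^{-n}\beta\circ f^n$ exists and is continuous, with $\beta_\infty-\beta$ bounded and $\beta_\infty\circ f=d\beta_\infty$.

In particular, $\beta_\infty$ is constant on neutral sections. The neutral section of $\gamma(s)$ contains a dense subset of the circle $\gamma(e^{i\mathbb R}s)$. So $\beta_\infty=\Xi(G)$ on $W$, with $\Xi$ as stated. This identity passes to all preimages of $W$, and by Lemma 3 it holds everywhere near $0$.

The formula for $\tilde G\circ H$ follows from (4) along orbits. It gives one implication of the last assertion, and the same argument for $H^{-1}$ gives the other. ∎

## Topological invariance of the Green function.

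Assume now that $f$ has no Böttcher coordinate. By Lemma 6, crossings accumulate at $0$. We show first that $h$ is a Möbius map, and then that $\Xi=0$.

**Definition 5** A *section* over a disc $D\subset\mathbb P^1$ is a holomorphic map $\Gamma:D\to\mathbb C^2\setminus\{0\}$ with $[\Gamma(z)]=z$. In a chart, $\Gamma(z)=e^{\varphi(z)}(z,1)$. A *sheet* is a section with image in some $f^n(Z)$.

Let $\Gamma_n$ be sheets over $D$ tending uniformly to $0$. The sequence is *steep* if, for some $a_n\to+\infty$, the functions $\varphi_n'/a_n$ converge uniformly to a function that is not identically zero. If $c_n\Gamma_n$ converges uniformly to a section for some constants $c_n$, that section is a *limit section*.

**Lemma 11** *There is a steep sequence.*

*Proof.* We begin with a remark. Suppose that holomorphic functions on a disc about $0$ satisfy
$$\psi_{n+1}(s)=d\,\psi_n(s/\mu)+b_n(s),\qquad|\mu|>1, \tag{5}$$
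with $b_n$ uniformly bounded. If $|\mu|^N>d$, the derivatives $\psi_n^{(N)}$ are bounded on a smaller disc. There $\psi_n'$ is a polynomial of bounded degree plus a uniformly bounded function. So either the $\psi_n'$ are bounded, or a subsequence of $\psi_n'/a_n$ tends to a nonzero polynomial, with $a_n\to+\infty$.

Suppose that no steep sequence exists. Fix a chart containing $p$.

*Step 1: a limit section exists.* Iterating a small disc in $Z$ around a crossing gives a holomorphic disc $\sigma(s)$ in some $f^m(Z)$, close to $p$ in the blow-up. In the coordinates of Theorem 4, $y(\sigma(s))=bs^k+\dots$ with $b\ne0$ and $k\geq1$. Choose $\mu$ with $\mu^k=\lambda$ and put $\sigma_n(s)=f^n(\sigma(\mu^{-n}s))$. By Theorem 4, $\sigma_n(s)\to(bs^k,0)$.

Near $p$, the function $t\circ f$ is $t^d$ times a unit. Hence $\psi_n=\log(t\circ\sigma_n)$ satisfies (5). On a small disc away from $s=0$ we can reparametrize $\sigma_n$ by its direction and obtain sheets. No subsequence of them is steep, so the $\psi_n'$ are bounded. A subsequence then gives a limit section.

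*Step 2: the ratio of two limit sections is locally constant.* If $c_n\Gamma_n\to S$, then $c_n^df\circ\Gamma_n\to F\circ S$. So, away from critical points, $F\circ S\circ g^{-1}$ is locally a limit section.

Let $S$ and $e^{\delta}S$ be limit sections near $p$. Push them forward $j$ times, using the inverse of $g$ that fixes $p$. On a fixed disc in the linearizing coordinate $w$ we get two sequences of limit sections. Their logarithms satisfy (5) with $\mu=\lambda$ and differ by $d^j\delta(\lambda^{-j}w)$.

If $\delta'(p)\neq0$, the derivative of this difference at $p$ is unbounded, because $|\lambda|<d$. By the remark, one of the two sequences has a subsequence whose normalized logarithmic derivatives tend to a nonzero polynomial. Approximating its members by small sheets gives a steep sequence. Hence $\delta'(p)=0$.

Every iterated preimage of $p$ is mapped to $p$ without ramification. So for any two limit sections, $\delta'$ vanishes at all such preimages in their common domain. These points are dense, and Step 2 follows.

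*Step 3.* Let $S$ be a limit section over $D$, and choose $m$ with $g^m(D)=\mathbb P^1$. Pushing $S$ forward gives limit sections near every point other than the critical values of $g^m$. By Step 2, their forms $\varphi'(z)\,dz$ glue to a holomorphic form $\omega$ on $\mathbb C$ minus a finite set.

The pullback $(g^m)^*\omega$ is the logarithmic differential of $t\circ F^m\circ S$. This function vanishes only at the poles of $g^m$, and to the same order. Therefore $\omega$ extends holomorphically to $\mathbb C$ and has a simple pole with residue $1$ at $\infty$. This contradicts the residue theorem. ∎

**Lemma 12** *On some open set, $h$ conjugates the real flows of two nonvanishing holomorphic vector fields.*

*Proof.* Let $\Gamma_n=e^{\varphi_n}(z,1)$ be steep over $D$, with $\varphi_n'/a_n\to\varphi'$. Shrink $D$ so that $\varphi$ is injective near $\overline D$ and $h(\overline D)$ lies in a chart. By (2), $h_n=[H\circ\Gamma_n]$ tends uniformly to $h$.

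Fix a disc $\tilde D\Subset h(D)$. For large $n$, the map $h_n$ has degree one over $\tilde D$. The disc $H(\Gamma_n(D))$ is an open piece of the normalization of a postcritical curve of $\tilde f$, and the direction is holomorphic on it. So its part over $\tilde D$ is a sheet $e^{\psi_n}(z,1)$. By (4) and Lemma 10, for a suitable choice of the logarithm,
$$\psi_n\circ h_n=\varphi_n+\Xi(G\circ\Gamma_n)+O(1)\quad\text{on }h_n^{-1}(\tilde D).$$
Consequently, whenever $G(\Gamma_n(z_1))=G(\Gamma_n(z_2))$,
$$\psi_n(h_n(z_1))-\psi_n(h_n(z_2))=\varphi_n(z_1)-\varphi_n(z_2)+O(1). \tag{6}$$
The right side is $O(a_n)$.

We claim that $\psi_n'/a_n$ is locally bounded. Otherwise, by Bloch's theorem, along a subsequence $\psi_n$ has an inverse on a disc of radius $R_n$, with $R_n/a_n\to\infty$. On the sheet, $\tilde G=\operatorname{Re}\psi_n+O(1)$. Hence the two horizontal chords at distance $R_n/2$ from the centre contain points with the same value of $\tilde G$. By Lemma 10, equation (6) applies to these points and gives $R_n=O(a_n)$, a contradiction.

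Pass to a subsequence with $\psi_n'/a_n\to\psi'$. Let $z_1,z_2\in h^{-1}(\tilde D)$ satisfy $\operatorname{Re}\varphi(z_1)=\operatorname{Re}\varphi(z_2)$. Since $G\circ\Gamma_n=\operatorname{Re}\varphi_n+O(1)$, the intermediate value theorem gives $z_{2,n}\to z_2$ with $G(\Gamma_n(z_{2,n}))=G(\Gamma_n(z_1))$. Dividing (6) by $a_n$ and passing to the limit, we obtain
$$\psi(h(z_1))-\psi(h(z_2))=\varphi(z_1)-\varphi(z_2).$$
Thus $\psi$ is nonconstant. Where $\psi'\ne0$, the map $h$ conjugates the flow of $(i/\varphi')\partial_z$ to that of $(i/\psi')\partial_z$. ∎

The first half of the next proof follows the pattern of Sullivan's rigidity theorem for conformal repellers [16].

**Lemma 13** *The map $h$ is a Möbius transformation.*

*Proof.* Let $X$ be the first vector field of Lemma 12. Some iterate of $g$ maps its domain onto the sphere. The map $h$ conjugates the flow of every local push-forward $(g^n)_*X$ to the flow of a holomorphic field.

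If these push-forwards are everywhere real multiples of one another, they define an invariant line field off a finite set, and Theorem 3 applies.

Otherwise two of them are $\mathbb R$-independent at some point. Composing their flows shows that $h$ is real-analytic near that point, and hence a diffeomorphism on a smaller open set. Take a repelling periodic point there. In linearizing coordinates, $h(\alpha w)=\tilde\alpha h(w)$. The derivative $L$ of $h$ at $0$ satisfies the same relation, so $|\alpha|=|\tilde\alpha|$ and
$$h(w)=\lim\tilde\alpha^nh(\alpha^{-n}w)=Lw.$$
If $L$ is conformal, iteration shows that $h$ is holomorphic off a finite set, and we are done. If not, the direction of greatest stretching of $Dh$ is an invariant line field, and Theorem 3 applies again.

It remains to treat a Lattès map $g$ of type $(2,2,2,2)$. Then $\tilde g$ has the same type. The map $h$ lifts to a conjugacy between expanding affine maps of $\mathbb C$, at bounded distance from a real-linear map $L$. Expansion forces the difference to be constant, so the lift is affine. Hence at any point $a$, in charts,
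$$\frac{|h(\zeta)-h(a)|}{|\zeta-a|}=r(\arg(\zeta-a))+o(1),$$
where $r$ is continuous and positive, and is constant only if $L$ is conformal.

By Lemma 7, choose a postcritical branch $C$, given by $t=s^m$ and $z-a=bs^k+\dots$, with $\kappa=k/m<\min(\eta,1)$. By Theorem 1, $H(C)$ has the same contact exponent, and by (2) its tangent is $h(a)$. For $x\in C$, estimates (1) and (2) give $\zeta(x)-a\sim bs^k$ and
$$\frac{|h(\zeta(x))-h(a)|}{|\zeta(x)-a|}\sim \mathrm{const}\cdot e^{\kappa(\tilde G(H(x))-G(x))}.$$
By Lemma 10, the right side depends only on $G(x)$. So the limit of the left side is the same along all rays $\arg s=\mathrm{const}$. Hence $r$ is constant and $h$ is conformal. ∎

**Lemma 14** *The map $H$ is holomorphic.*

*Proof.* After a linear conjugation of $\tilde f$, we have $h=\mathrm{id}$ and $\tilde F=F$. Take $\hat h=\mathrm{id}$. Decrease $\eta$ so that $\eta<1$ and $|H(x)|=O(|x|^\eta)$. By (2),
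$$H(x)=e^{\beta(x)}\bigl(x+O(|x|^{1+\eta})\bigr).$$
The conjugacy equation now gives $\beta\circ f-d\beta=2\pi il+O(|x|^\eta)$ for an integer $l$. Multiplying $H$ by $e^{2\pi il/(d-1)}$ keeps $\tilde F=F$ and makes $l=0$. Summing along orbits, we get $\beta=\Xi(G)+O(|x|^\eta)$.

Take again a postcritical branch $C$ with tangent $a$ and $\kappa=k/m<\eta$. The function $(z-a)^m/t^k$ has a finite nonzero limit at $0$ along $C$, and also along $H(C)$. For $x\in C$,
$$z(H(x))-a\sim z(x)-a,\qquad t(H(x))\sim e^{\Xi(G(x))}t(x).$$
Hence $e^{k\Xi(u)}$ has a finite nonzero limit as $u\to-\infty$. Since $\Xi$ is continuous, it has a finite limit too. Therefore $\Xi(u)=\lim d^{-n}\Xi(d^nu)=0$.

Thus $H(x)=x+O(|x|^{1+\eta})$, and Lemma 4 applies. ∎

Undoing the normalizations, we see that the original $H$ is holomorphic or antiholomorphic. Such a conjugacy is bi-Lipschitz, so it preserves the Green function. On the other hand, in a Böttcher coordinate the homeomorphism $x\mapsto e^{G_F(x)}x$ commutes with $F$ and doubles $G_F$. Together with Theorem 5, this proves the main result.

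**Theorem 6** *Let $f$ be a regular germ of $\mathbb C^2$ whose tangent map has Julia set $\mathbb P^1$. Every holomorphic germ topologically conjugate to $f$ is regular, and the following are equivalent.*

1. *Every topological conjugacy $H$ from $f$ to a holomorphic germ satisfies $\tilde G\circ H=G$.*
2. *Every such conjugacy is holomorphic or antiholomorphic.*
3. *The germ $f$ has no Böttcher coordinate.*
4. *Some postcritical branch of $f$ is singular.*

Write $f=F+P+\dots$, with $P$ homogeneous of degree $d+1$. If $\mathrm{id}+Q+\dots$, with $Q$ homogeneous quadratic, conjugates $F$ to $f$, then the terms of degree $d+1$ give $P=-DF\cdot Q$. Such $P$ form a subspace of dimension $6$ in a space of dimension $2d+4$. By Rees [17], rational maps with Julia set $\mathbb P^1$ have positive measure in every degree $d\geq2$. This gives the following.

**Corollary 1** *Let $F$ be nondegenerate of degree $d\geq2$ with $J(g)=\mathbb P^1$. The germ $F+P+\dots$ is topologically rigid for all $P$ outside a linear subspace of codimension $2d-2$, whatever its higher terms. In particular, topologically rigid germs have positive Lebesgue measure in the space of all polynomial maps $F+P$.*

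Finally, let $f_\varphi(x,y)=(x^2-2y^2,\ x^2+y^3\varphi(y))$, where $\varphi$ is a convergent power series. The tangent map is $g(z)=1-2/z^2$. Its critical orbit is $0\mapsto\infty\mapsto1\mapsto-1\mapsto-1$, so $J(g)=\mathbb P^1$.

Let $\Psi$ be a holomorphic conjugacy from $f_\varphi$ to $f_\psi$. Its linear part commutes with $F$ and fixes the directions $0,\infty,1$, so it is the identity. Suppose that $\Psi=\mathrm{id}+(Q_1,Q_2)+\dots$, with $Q_1,Q_2$ homogeneous of degree $k\ge2$. The terms of degree $k+1$ give
$$(2xQ_1-4yQ_2,\ 2xQ_1)=(0,\ by^{k+1})$$
for a constant $b$, whence $Q_1=Q_2=0$. So $\Psi=\mathrm{id}$ and $\varphi=\psi$. In particular, $f_\varphi$ has no Böttcher coordinate when $\varphi\ne0$, and Theorem 6 applies.

**Corollary 2** *The germs $f_\varphi$ and $f_\psi$ are topologically conjugate if and only if $\psi(y)\equiv\varphi(y)$ or $\psi(y)\equiv\overline{\varphi(\bar y)}$.*
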